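# Acceleration has a price in noise when the Hessian is not symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth strongly convex minimization, and for general strongly monotone equations, one stochastic method can have both the best rate of convergence and the smallest limit noise. We show that this fails everywhere between these two classes. Consider vector fields with condition number $\kappa$ whose Jacobians deviate from symmetry by an angle at most $\theta\in(0,\pi/2)$. Without noise, $O(\kappa^{1/(2-2\theta/\pi)}\log\kappa)$ oracle calls reduce the error by a constant factor. With unbiased noise of bounded variance, every method that keeps the statistically optimal limit noise needs $\kappa^{1/(2-\sin\theta)-o(1)}$ calls. The two exponents agree only at $\theta=0$ and $\theta=\pi/2$. The lower bound holds for all adaptive randomized methods and gives an explicit polynomial trade-off between rate and noise.

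## 1. Introduction

Consider the equation

$$G(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $G$ is $\mu$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/\mu$. Minimization corresponds to $G=\nabla f$, while games and fixed-point problems give fields without a potential. When $G$ is observed with noise of variance $\sigma^2$, a typical guarantee after $t$ oracle calls is

$$\mathbb E\|x_t-x^*\|^2\le \kappa^{a}e^{-t/N}\|x_0-x^*\|^2+V. \tag{2}$$

Here $a$ is a constant, $N$ measures the rate and $V$ is the limit noise. Stochastic gradient descent (SGD) attains

$$V\asymp\frac{\sigma^2}{\mu^2N}, \tag{3}$$

which is the accuracy of a mean of $N$ samples. It does so only for $N\gtrsim\kappa$.

Beliakov (2022) compared methods by their rate at a fixed limit noise, and improved on SGD for a quadratic by averaging iterates. He also restated the strongly convex problem through the matrix field $H(x)$, leaving open what follows from $H$ being a true Hessian. We join these two questions: does (3) survive acceleration when $H$ is only approximately symmetric?

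It does at both extremes. For gradients, acceleration and optimal noise are compatible (Ghadimi and Lan (2013); Aybat et al. (2019)). For general monotone fields, the deterministic and statistical costs also add (Kotsalis et al. (2022)). Yoon and Loizou (2026) obtain near-optimal complexity without strong monotonicity as well. The trade-offs of Van Scoy and Lessard (2021) and Mohammadi et al. (2022) concern methods with fixed linear dynamics. That of Devolder et al. (2014) concerns adversarial errors.

Between the extremes, faster rates are classical for linear systems (Eiermann and Niethammer (1983)). For nonlinear fields they hold locally (Azizian et al. (2020)), or given separate oracles for a gradient part and a remainder (Lee et al. (2026)).

Our main result is that for nonlinear fields between the extremes, the conflict between rate and noise is information-theoretic. We know of no earlier result of this kind for strongly monotone equations with unbiased noise of uniformly bounded variance.

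## 2. Problem setup and assumptions

Let $\Sigma_\theta=\{\lambda\in\mathbb C:|\arg\lambda|\le\theta\}\cup\{0\}$. A real matrix $J$ is *sectorial* if $v^*Jv\in\Sigma_\theta$ for every complex vector $v$. Such matrices form a convex cone that contains the positive semidefinite matrices and is preserved by $J\mapsto Z^TJZ$.

**Assumption 1.** $G$ is continuously differentiable. Its Jacobian satisfies $\|H(x)\|\le L$, and $H(x)-\mu I$ is sectorial for all $x$.

For $\theta=0$ these are the gradients of twice continuously differentiable, $L$-smooth, $\mu$-strongly convex functions. For $\theta=\pi/2$ they are all $C^1$ fields that are $\mu$-strongly monotone and $L$-Lipschitz. From now on $0<\theta<\pi/2$ and $\kappa\ge8$.

**Assumption 2.** A call at $x$ returns $g(x)=G(x)+\xi$, generated from fresh randomness, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. The law of $\xi$ may depend on $x$.

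A method knows all parameters and may choose its queries and output by any randomized measurable rule. Suppose $\|x_0-x^*\|\le R$, and put

$$S=\frac{\sigma^2}{\mu^2R^2},\qquad \nu=\frac1{2-2\theta/\pi}.$$

Let $\mathcal N(\kappa,S)$ be the least number of calls that guarantees $\mathbb E\|\hat x-x^*\|^2\le R^2/100$ in every dimension. By rescaling, it depends only on $\kappa$, $S$ and $\theta$.

Section 4 gives the upper bounds

$$\mathcal N\le C(\kappa+S),\qquad \mathcal N\le C(\kappa^\nu+\kappa^{2\nu-1}S)\log\kappa .$$

Thus the terms $S$ and $\kappa^\nu$ are each attainable. Section 5 shows that they cannot be attained together. A bound $\kappa^{o(1)}(\kappa^b+S)$ requires $b\ge1/(2-\sin\theta)>\nu$.

## 3. SGD and fractional averaging

SGD is the iteration $x_{t+1}=x_t-\eta g(x_t)$. The second method, like Beliakov's, averages past points with fixed nonnegative weights. Put $\beta=1/\nu\in(1,2)$ and $\beta'=\beta^2/2$, so that

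$$\max\{\beta-1,\,2\beta-2\}<\beta'<\beta. \tag{4}$$

Define $K_j\ge0$ by

$$K(s)=\sum_{j\ge1}K_je^{-js}=\gamma e^{-s}\left[(1-e^{-s-2\varepsilon})^{-\beta}+(1-e^{-s-2\varepsilon})^{-\beta'}\right].$$

The constant $\gamma=\gamma(\theta)\in(0,1]$ is fixed in Lemma 4.4. Then $\varepsilon>0$ is determined by $K(0)=\kappa$. Since $(1-e^{-2\varepsilon})^\beta\in[\gamma/\kappa,2\gamma/\kappa]$, we have $\varepsilon\le1/2$ and $\varepsilon\asymp\kappa^{-\nu}$. The weights $a_j=K_j/\kappa$ sum to one. Write $b_t=\sum_{j>t}a_j$.

> **Algorithm 1** Fractional averaging
>
> **input:** start point $x_0$
>
> **for** $t=1,2,\dots$ **do**
>
> $\qquad g_{t-1}\leftarrow g(x_{t-1})$
>
> $\qquad x_t\leftarrow b_tx_0+\sum_{j=1}^t a_j\,(x_{t-j}-g_{t-j}/\mu)$

## 4. Upper bounds

In this section $L=1$ and $\mu=1/\kappa$. Positive constants $c,C$ depend only on $\theta$. Call a $C^1$ map $B$ *admissible* if $B(0)=0$ and its Jacobians are sectorial with norm at most one. Both $e\mapsto G(x^*+e)$ and $e\mapsto G(x^*+e)-\mu e$ are admissible, because $\|(H-\mu I)v\|\le\|Hv\|$.

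Taking $v=a+ib$ shows that a sectorial matrix satisfies, for all real $a,b$,

$$\sin\theta\,(\langle Ja,a\rangle+\langle Jb,b\rangle)+\cos\theta\,(\langle Ja,b\rangle-\langle Jb,a\rangle)\ge0. \tag{5}$$

### 4.1. SGD analysis

**Lemma 4.1.** *Let $c_0=(1+\tan\theta)^{-2}$. Every admissible $B$ satisfies*

$$\langle B(x)-B(y),x-y\rangle\ge c_0\|B(x)-B(y)\|^2.$$

*For $\eta\le c_0$, SGD satisfies (2) with $a=0$, $N=1/(\eta\mu)$ and $V=\sigma^2/(\mu^2N)$.*

*Proof.* Bound the symmetric part of $J$ by Cauchy–Schwarz, and its skew part by (5) with $a,b$ rescaled. This gives $c_0\langle Ja,b\rangle^2\le\langle Ja,a\rangle\langle Jb,b\rangle$. For the first claim, take $a=x-y$ and $b=Ja$, where $J$ is the average Jacobian on $[y,x]$.

That claim and strong monotonicity give

$$\mathbb E\|x_{t+1}-x^*\|^2\le(1-\eta\mu)\,\mathbb E\|x_t-x^*\|^2+\eta^2\sigma^2,$$

which implies the second. □

### 4.2. An inequality along paths

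We use the multiplier method of Zames and Falb (1968) and Megretski and Rantzer (1997), with exponential weights as in Boczar et al. (2017). Since there is no potential, we obtain the multiplier by extending a path to a half-plane, in the spirit of Caffarelli and Silvestre (2007).

Write $s=-\varepsilon+i\omega$. Let $L^2_\varepsilon$ have the inner product $\langle u,z\rangle_\varepsilon=\int_{\mathbb R} e^{2\varepsilon t}\langle u,z\rangle\,dt$, and put $\hat z(s)=\int z(t)e^{-st}dt$. Let $M$ act on transforms as multiplication by

$$M(s)=\sqrt{\varepsilon^2+\omega^2\sin^2\theta}+i\omega\cos\theta .$$

Note that $|M(s)|=|s|$ and $\operatorname{Re}M>0$.

**Lemma 4.2.** *If $B$ is admissible and $z,z'\in L^2_\varepsilon$, then $\langle B(z),Mz\rangle_\varepsilon\ge0$.*

*Proof.* By density, assume that $\hat z$ is smooth and compactly supported in $\omega$. For $y\ge0$ define $X(t,y)$ by $\hat X(s,y)=e^{-\lambda y}\hat z(s)$, where

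$$\lambda=\frac{\varepsilon\cos\theta+\sqrt{\varepsilon^2+\omega^2\sin^2\theta}}{\sin\theta}.$$

Put $U=B(X)$ and

$$P=e^{2\varepsilon t}(\sin\theta\,X_t+\cos\theta\,X_y),\qquad Q=e^{2\varepsilon t}(\sin\theta\,X_y-\cos\theta\,X_t).$$

We have $s^2+2\varepsilon s=-|s|^2$ and $(\lambda^2-|s|^2)\sin\theta=2\varepsilon\lambda\cos\theta$. Hence $P_t+Q_y=0$.

Inequality (5) with $a=X_t$ and $b=X_y$ gives $\langle U_t,P\rangle+\langle U_y,Q\rangle\ge0$. Integrate by parts over the half-plane. All products decay rapidly, so

$$0\le\langle B(z),\ \cos\theta\,z'-\sin\theta\,X_y(\cdot,0)\rangle_\varepsilon .$$

The second argument has transform $(s\cos\theta+\lambda\sin\theta)\hat z=M\hat z$. □

For sequences, define $\ell^2_\varepsilon$ and $\hat e(s)=\sum_te_te^{-st}$ in the same way. In the rest of this section, $\int$ denotes $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. On this range $|1-e^{-s}|\asymp|s|$.

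**Lemma 4.3.** *There is a function $\Pi$ with $|\Pi-M|\le C|s|^2$ such that, for every admissible $B$, every $e\in\ell^2_\varepsilon$ and $u_t=B(e_t)$,*

$$\operatorname{Re}\int\Pi\,\hat u^*\hat e\ \ge\ c_0\int|1-e^{-s}|^2\|\hat u\|^2 .$$

*Proof.* Let $x(t)=e_{\lfloor t\rfloor}$ and $z=(1+M)^{-1}x$. Then $z,z'\in L^2_\varepsilon$. Monotonicity and Lemma 4.2 give

$$\langle B(x),x-z\rangle_\varepsilon\ge\langle B(z),x-z\rangle_\varepsilon=\langle B(z),Mz\rangle_\varepsilon\ge0 .$$

Put $Y=M/(1+M)$, so that $|Y|\le1$ and $|Y-M|\le|s|^2$. Since $\hat x=\hat e\,(1-e^{-s})/s$, Plancherel's identity turns the left side into $\operatorname{Re}\int\Pi_0\hat u^*\hat e$, where

$$\Pi_0(s)=|1-e^{-s}|^2\sum_{l\in\mathbb Z}\frac{Y(s+2\pi il)}{|s+2\pi il|^2}.$$

The term $l=0$ is $M+O(|s|^2)$, and the other terms sum to $O(|s|^2)$. Now add the inequalities of Lemma 4.1 for the pairs $(e_t,e_{t-1})$, with weights $e^{2\varepsilon t}$. This proves the lemma with $\Pi=\Pi_0+|1-e^{-s}|^2$. □

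### 4.3. Fractional averaging analysis

**Lemma 4.4.** *If $\gamma=\gamma(\theta)$ is small enough, then*

$$W:=\operatorname{Re}(\Pi K)+c_0|1-e^{-s}|^2\ \ge\ c\left(\varepsilon|s|^{-\beta}+|s|^{1-\beta'}\right).$$

*Proof.* By symmetry, take $\omega\ge0$. Write $\zeta=s+2\varepsilon=|s|e^{i\phi}$, and let

$$\psi=\arg M=\arcsin(\cos\theta\sin\phi).$$

On $[0,\pi/2]$ this is a concave function of $\phi$, increasing from $0$ to $(\beta-1)\pi/2$. Thus $(\beta-1)\phi\le\psi\le\phi$, and

$$\operatorname{Re}(M\zeta^{-\beta})=|s|^{1-\beta}\cos(\beta\phi-\psi)\ge|s|^{1-\beta}\cos\phi=\varepsilon|s|^{-\beta}.$$

Also $\theta-\pi/2\le\beta'\phi-\psi\le(1-\beta+\beta')\pi/2$, so $\operatorname{Re}(M\zeta^{-\beta'})\ge c_1|s|^{1-\beta'}$ with $c_1>0$.

Since $K=\gamma(\zeta^{-\beta}+\zeta^{-\beta'})+O(\gamma|s|^{1-\beta})$, we obtain

$$\operatorname{Re}(\Pi K)\ge\gamma\left(\varepsilon|s|^{-\beta}+c_1|s|^{1-\beta'}-C_1|s|^{2-\beta}\right),$$

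where $c_1,C_1$ do not depend on $\gamma$ or $\varepsilon$. By (4), the negative term is at most half the middle term when $|s|\le s_0(\theta)$. When $|s|>s_0$, it is absorbed by $c_0|1-e^{-s}|^2$ for small $\gamma$. □

**Lemma 4.5.** *Let $B$ be admissible and $f\in\ell^2_\varepsilon$. Suppose $e=f-K*u$ and $u_t=B(e_t)$, with all sequences zero for $t<0$. Then $e\in\ell^2_\varepsilon$ and*

$$\int W\|\hat u\|^2\le\int\frac{|\Pi|^2}{W}\|\hat f\|^2 .$$

*Proof.* If $e\in\ell^2_\varepsilon$, Lemma 4.3 gives $\int W\|\hat u\|^2\le\operatorname{Re}\int\Pi\hat u^*\hat f$. Cauchy–Schwarz yields the stated estimate. It follows that $\|e\|_\varepsilon\le\Gamma\|f\|_\varepsilon$, with $\Gamma$ independent of $B$.

To prove membership, consider the admissible maps $\tau B$ for $0\le\tau\le1$. Each recursion has a unique solution, and membership is clear for $\tau=0$.

Suppose it holds at $\tau$ for all inputs. Let $e$ be the solution at $\tau'$, and let $e^{[j]}$ be its truncation after time $j$. Up to time $j$, the sequence $e$ agrees with the solution at $\tau$ for the input $f-(\tau'-\tau)K*B(e^{[j]})$. Hence

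$$\|e^{[j]}\|_\varepsilon\le\Gamma\|f\|_\varepsilon+\Gamma|\tau'-\tau|\sup_\omega|K|\;\|e^{[j]}\|_\varepsilon .$$

So membership extends by steps of a fixed length, and reaches $\tau=1$. □

**Theorem 4.6.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb E\|x_t-x^*\|^2\le C\kappa\,e^{-ct/\kappa^\nu}\|x_0-x^*\|^2+C\kappa^{\nu-1}\frac{\sigma^2}{\mu^2}.$$

*Consequently $\mathcal N(\kappa,S)\le C(\kappa^\nu+\kappa^{2\nu-1}S)\log\kappa$.*

*Proof.* Put $e_j=x_j-x^*$ and $B(e)=G(x^*+e)-\mu e$. Fix $t$ and set $\xi_j=0$ for $j\ge t$, which does not change $e_t$. Lemma 4.5 applies with $f_j=b_je_0-(K*\xi)_j$.

We have $|K|\le C|s|^{-\beta}\le C\kappa$ and $\hat b=(1-K/\kappa)/(1-e^{-s})$. Therefore $|\Pi\hat b|\le C$ and $b_t\le e^{-\varepsilon t}K(-\varepsilon)/\kappa\le Ce^{-\varepsilon t}$. Orthogonality of martingale differences gives $\mathbb E\|\hat\xi\|^2\le\sigma^2e^{2\varepsilon t}/(2\varepsilon)$. By Lemma 4.4 and (4),

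$$\int\frac1W\le C,\qquad\int\frac{|\Pi K|^2}{W}\le C\int|s|^{1-2\beta+\beta'}\le C,\qquad\int\frac{|K|^2}{W}\le\frac C\varepsilon\int|s|^{-\beta}\le C\varepsilon^{-\beta}.$$

Fourier inversion, Cauchy–Schwarz and Lemma 4.5 now give

$$\mathbb E\|(K*u)_t\|^2\le e^{-2\varepsilon t}\int\frac{|K|^2}{W}\cdot\mathbb E\int W\|\hat u\|^2\le C\varepsilon^{-\beta}\left(e^{-2\varepsilon t}\|e_0\|^2+\frac{\sigma^2}{\varepsilon}\right).$$

The remaining term satisfies

$$\mathbb E\|(K*\xi)_t\|^2\le\sigma^2\int|K|^2\le C\sigma^2\varepsilon^{1-2\beta}\le C\sigma^2\varepsilon^{-1-\beta}.$$

Substituting $\varepsilon\asymp\kappa^{-\nu}$ proves the first claim. For the second, run $C\kappa^\nu\log\kappa$ steps and average $\lceil1+C\kappa^{\nu-1}S\rceil$ calls at each step. □

## 5. Lower bounds

Auxiliary notation in this section is independent of Section 4. Fix

$$q\in\left(\tan\tfrac\theta2,\ \sin\theta\right),\qquad r=\frac{(1-q^2)\sin\theta}{2(\sin\theta-q)}-1>0. \tag{6}$$

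Put $p=1-q$ and $k=(1+q)\sin\theta/(\sin\theta-q)$, so that $pk=2r+2$.

As in the construction of Nemirovsky and Yudin (1983), the solution is spread over $T$ hidden directions. At any query, the field should expose only the next few of them. Theorem 4.6 rules this out when $T$ is much larger than $\kappa^\nu$. We therefore let the field leak into later directions, but keep the leak small enough for unbiased noise to conceal it.

### 5.1. A sectorial operator on the simplex

Let $\Delta$ be the simplex of probability vectors $\alpha=(\alpha_0,\dots,\alpha_T)$, and let $m>0$. For $0\le j<T$ put

$$\rho_j=\sum_{i>j}\alpha_i,\qquad w_j=\sum_{i=j}^{T-1}\rho_i^k,\qquad P_j=\frac{w_j^p-w_{j+1}^p}{\rho_j}.$$

Set $\rho_j=w_j=0$ for $j\ge T$, and $P_j=0$ when $\rho_j=0$. Since $0\le P_j\le\rho_j^{2r+1}$, these functions are continuous on $\Delta$. Define

$$A_j(\alpha)=m^{-2r}\sum_{i<j}P_i,\qquad 0\le j\le T.$$

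**Lemma 5.1.** *The Jacobian of $A$ is sectorial wherever all $\alpha_j>0$. In particular, $A$ is monotone on $\Delta$. Moreover,*

$$0=A_0\le A_1\le\dots\le A_T\le2m^{-2r}T^p.$$

*Proof.* If $Z$ is the linear map $\alpha\mapsto\rho$, then $A(\alpha)=m^{-2r}Z^TP(Z\alpha)$. So it suffices to treat the Jacobian $J$ of $P$ with respect to $\rho$.

Fix a complex vector $h\ne0$. On $(0,w_0]$ define

$$v(w)=h_j/\rho_j\quad\text{for }w_{j+1}<w\le w_j,\qquad y(w)=\frac1w\int_0^wv .$$

The derivative of $w_j^p$ in direction $h$ is $pk\,w_j^p\,y(w_j)$, read as zero for $j=T$. Since $wy'=v-y$, we have $(w^py)'=w^{p-1}(v-qy)$. Therefore

$$h^*Jh=pk\int_0^{w_0}\left[\bar v\,(v-qy)-\frac{|v|^2}{k}\right]w^{p-1}dw. \tag{7}$$

The last term comes from differentiating $1/\rho_j$.

Use the norm of $L^2((0,w_0],w^{p-1}dw)$. Integrating

$$(w^p|y|^2)'=w^{p-1}\left(2\operatorname{Re}(\bar yv)-(1+q)|y|^2\right)$$

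shows that $2\operatorname{Re}\langle y,v\rangle\ge(1+q)\|y\|^2$. Equivalently, $\|v-(1+q)y\|\le\|v\|$. This is a weighted form of a classical property of Hardy's operator (Brown et al. (1965)). Now write

$$v-qy=\frac{v}{1+q}+\frac{q}{1+q}\bigl(v-(1+q)y\bigr).$$

By (7), the number $h^*Jh/(pk\|v\|^2)$ lies in the disc with radius $q/(1+q)$ and centre

$$\frac1{1+q}-\frac1k=\frac{q}{(1+q)\sin\theta}.$$

This disc is contained in $\Sigma_\theta$.

For the bound on $A_T$, note that $w_j\le T\rho_j^k$ and $w_0\le T$. Hence

$$\sum_jP_j\le\int_0^{w_0}pw^{p-1}(T/w)^{1/k}dw\le\frac{pk}{pk-1}T^p\le2T^p.\qquad\square$$

### 5.2. The selection map

For $z\in\mathbb R^{T+1}$, define $\alpha^0(z)\in\Delta$ by requiring that, for some $\lambda\in\mathbb R$,

$$\alpha_j+A_j(\alpha)-z_j\ge\lambda\quad\text{for all }j,\quad\text{with equality if }\alpha_j>0. \tag{8}$$

For $\tau>0$, define $\alpha^\tau(z)$ in the relative interior of $\Delta$ by

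$$\alpha_j+A_j(\alpha)-z_j-\tau/\alpha_j=\lambda\quad\text{for all }j. \tag{9}$$

**Lemma 5.2.** *Both maps are well defined, and $\|\alpha^\tau(z)-\alpha^0(z)\|^2\le\tau(T+1)$. For $\tau>0$, the map $\alpha^\tau$ is smooth and its Jacobian is sectorial with norm at most one.*

*Proof.* Solutions are the fixed points of the continuous map

$$\alpha\mapsto\arg\min_{a\in\Delta}\Bigl\{\tfrac12\|a-z+A(\alpha)\|^2-\tau\sum_j\log a_j\Bigr\},$$

with the barrier omitted for $\tau=0$. They exist by Brouwer's theorem and are unique by monotonicity of $A$. Monotonicity, (8) and (9) also give

$$\|\alpha^\tau-\alpha^0\|^2\le\tau\sum_j(1-\alpha_j^0/\alpha_j^\tau)\le\tau(T+1).$$

The matrix $J=I+A'(\alpha)+\tau\operatorname{diag}(\alpha_j^{-2})$ is sectorial, and its symmetric part is at least $I$. The implicit function theorem therefore gives smoothness.

Let $h$ be the derivative of $\alpha^\tau$ in a complex direction $\zeta$. Then $\sum_j h_j=0$, so differentiating (9) yields $h^*\zeta=h^*Jh$. Hence $\zeta^*h\in\Sigma_\theta$ and $\|h\|\le\|\zeta\|$. □

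The next lemma bounds the leak, whatever the values of $z_0,\dots,z_t$.

**Lemma 5.3.** *Let $h\ge1$ be an integer with $2^hm>1$. If $z_j=0$ for all $j>t$, then $\alpha=\alpha^0(z)$ satisfies*

$$\sum_{2h<d\le T-t}d\,\alpha_{t+d}^2\le2m^2.$$

*Proof.* For $j>t$, condition (8) reads $\alpha_j=(\lambda-A_j)_+$. Thus $\alpha_j$ is nonincreasing on this range.

Suppose $j>t$ and $\rho_j>0$. Let $l>j$ be the last index with $\alpha_l>0$. Equality holds in (8) at both $j$ and $l$, and $w_l=0$. Since $\rho_i\le\rho_j$ for $i\ge j$,

$$\alpha_j\ge A_l-A_j\ge m^{-2r}\,\frac{w_j^p}{\rho_j}\ge m^{-2r}\rho_j^{2r+1}.$$

So $\rho_j\ge m$ implies $\rho_{j-1}=\rho_j+\alpha_j\ge2\rho_j$. As $\rho_t\le1$, it follows that $\rho_{t+h}<m$.

For $d>2h$, we then have $d\,\alpha_{t+d}\le2(d-h)\alpha_{t+d}\le2\rho_{t+h}\le2m$. Multiply by $\alpha_{t+d}$ and sum. □

### 5.3. The hard field and its oracle

Given $\kappa$ and $S>0$, put

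$$T=\left\lfloor(\kappa S^r/64)^{1/(2-q+r)}\right\rfloor,$$

and suppose for now that $T\ge1$. Set $m=\sqrt{S/T}$. After translation and rescaling we may take

$$x_0=0,\qquad L=8,\qquad\mu=8/\kappa\le1,\qquad R=\frac2{\mu\sqrt T},\qquad\sigma=2m.$$

The choice of $T$ gives $64\,T^{1+p}m^{-2r}\le\kappa$. By Lemma 5.1,

$$0\le A_j\le\frac1{4\mu T}. \tag{10}$$

It also gives $m^{-2r}\le\kappa$, so Lemma 5.3 applies with $h=\lfloor(\log_2\kappa)/(2r)\rfloor+1$. Finally, put $\delta=\min\{m,1\}/(50T)$ and $\tau=\delta^2/2$.

For orthonormal vectors $u_1,\dots,u_T\in\mathbb R^n$, define

$$z_0(x)=2\sqrt{1+\|x\|^2}-20/\mu,\qquad z_j(x)=-\langle u_j,x\rangle\quad(1\le j\le T).$$

Let $Z(x)$ be the Jacobian of $z(x)$, so that $\|Z(x)\|^2\le5$. The hard field is

$$G(x)=\mu x+Z(x)^T\alpha^\tau(z(x)).$$

The radial coordinate $z_0$ makes distant queries uninformative. This device, and the random choice of the $u_j$ below, follow Woodworth and Srebro (2016).

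**Lemma 5.4.**

1. *$G$ is smooth and satisfies Assumption 1.*
2. *If $\|x\|>30/\mu$, then $\alpha^0(z(x))=(1,0,\dots,0)$.*
3. *The zero of $G$ satisfies $\|x^*\|\le R$. Moreover, $\|x-x^*\|\ge R/5$ if $\|x\|>30/\mu$, or if $|\langle u_j,x\rangle|\le\delta$ for all $j>T/2$.*

*Proof.* 1. We have $H-\mu I=Z^T(\alpha^\tau)'Z+\alpha_0^\tau\nabla^2z_0$, with $0\preceq\nabla^2z_0\preceq2I$. By Lemma 5.2, this matrix is sectorial with norm at most $7$.

2. Here $z_0-z_j\ge\|x\|-20/\mu>1$ for $j\ge1$. If $\alpha_j>0$, then (8) would give $-z_j\le\lambda\le1-z_0$, a contradiction.

3. Define $G^0$ as $G$, with $\alpha^0$ in place of $\alpha^\tau$. By Lemma 5.2 it is a uniform limit of continuous $\mu$-strongly monotone fields, so it has a zero $x^\circ$. Since $\|G^0(x)-\mu x\|\le2$, we have $\|x^\circ\|\le2/\mu$.

Let $\alpha=\alpha^0(z(x^\circ))$. Condition (8) at $j=1$ gives $\lambda\le4/\mu$, while $-z_0(x^\circ)\ge14/\mu$. Hence $\alpha_0=0$, and

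$$x^\circ=\frac1\mu\sum_{j\ge1}\alpha_ju_j,\qquad z_j(x^\circ)=-\frac{\alpha_j}\mu\quad(j\ge1).$$

By (8) and (10), any two of $\alpha_1,\dots,\alpha_T$ differ by at most $1/(4T)$. So all of them lie in $[3/(4T),5/(4T)]$, and $\|x^\circ\|\le5R/8$. Also

$$\|x^*-x^\circ\|\le\|G(x^\circ)\|/\mu\le\sqrt5\,\delta\sqrt T/\mu\le R/40.$$

This proves $\|x^*\|\le R$. It also settles the case $\|x\|>30/\mu$, because $30/\mu\ge15R$. In the other case,

$$\|x-x^\circ\|\ge\sqrt{T/2}\left(\frac3{4\mu T}-\delta\right)\ge R/4,$$

so $\|x-x^*\|\ge R/5$. □

The oracle is a multiscale version of the probabilistic zero-chains of Arjevani et al. (2023). First define a front $t=t(x)$ and a vector $\bar\alpha=\bar\alpha(x)$.

- If $\|x\|\le30/\mu$, let $t$ be the largest $j$ with $|\langle u_j,x\rangle|>\delta$, or $0$ if there is none. Let $\bar z$ be $z(x)$ with the entries after $t$ set to zero, and put $\bar\alpha=\alpha^0(\bar z)$.
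- Otherwise, put $t=0$ and $\bar\alpha=(1,0,\dots,0)$.

By Lemmas 5.2 and 5.4, the remainder $E(x)=G(x)-\mu x-Z(x)^T\bar\alpha$ has norm at most $5\delta\sqrt T$.

At each call, draw $D\in\{1,\dots,T\}$ with $\mathbb P(D\ge d)=\pi_d:=\min\{1,2h/d\}$, and return

$$g(x)=\mu x+\bar\alpha_0\nabla z_0(x)-\sum_{j=1}^t\bar\alpha_ju_j-\sum_{d=1}^{T-t}\frac{\mathbf 1_{D\ge d}}{\pi_d}\bar\alpha_{t+d}u_{t+d}+\frac{\mathbf 1_{D=T}}{\pi_T}E(x). \tag{11}$$

**Lemma 5.5.** *This oracle satisfies Assumption 2, and $\mathbb ED\le2h(1+\log T)$.*

*Proof.* It is unbiased by construction. By orthonormality and Lemma 5.3, the sum over $d$ has variance

$$\sum_d(\pi_d^{-1}-1)\,\bar\alpha_{t+d}^2\le\frac1{2h}\sum_{d>2h}d\,\bar\alpha_{t+d}^2\le m^2.$$

The last term of (11) has variance at most $25\delta^2T^2\le m^2$. So the total variance is at most $4m^2=\sigma^2$. Finally, $\mathbb ED=\sum_{d\le T}\pi_d\le2h(1+\log T)$. □

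We can now prove the main theorem.

**Theorem 5.6.** *Let $0<\theta<\pi/2$, and let $q,r$ be as in (6). There is $c=c(\theta,q)>0$ such that, for all $\kappa\ge8$ and $S>0$,*

$$\mathcal N(\kappa,S)\ge\frac{c\,T_0}{\log\kappa\,\log(2+T_0)},\qquad T_0=(\kappa S^r)^{1/(2-q+r)}.$$

*Proof.* At least one call is always needed. This settles the case $T=0$, in which $T_0\le64$. Otherwise $T\ge T_0/128$. Consider a method making

$$I\le\frac{T}{16h(1+\log T)}$$

calls, and regard its output as query number $I+1$. Choose $(u_1,\dots,u_T)$ uniformly among orthonormal families in $\mathbb R^n$.

Let $D_1,\dots,D_I$ be the oracle's draws, and put $\ell_i=D_1+\dots+D_i$, with $\ell_0=0$. By Markov's inequality, $\ell_I\le T/2$ with probability at least $3/4$. Condition on such draws and on the method's own randomness. Both are independent of the $u_j$, and the last term of (11) now never appears.

Define an auxiliary run in which the front at call $i$ is computed using only the indices $j\le\ell_{i-1}$. By induction and (11), its $i$-th query $\tilde x_i$ depends only on $u_1,\dots,u_{\ell_{i-1}}$, and its $i$-th answer only on $u_1,\dots,u_{\ell_i}$.

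Given the first $\ell_{i-1}$ vectors, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality therefore gives

$$\mathbb P\bigl(\|\tilde x_i\|\le30/\mu,\ |\langle u_j,\tilde x_i\rangle|>\delta\bigr)\le\frac{900}{\mu^2\delta^2(n-T)},\qquad j>\ell_{i-1}.$$

Choose $n$ so large that the union of these at most $T(I+1)$ events has probability at most $1/4$. Outside that union, the auxiliary run and the real run coincide, again by induction. The output then meets one of the two conditions in part 3 of Lemma 5.4.

Thus $\|\hat x-x^*\|\ge R/5$ with probability at least $1/2$. Averaging over the $u_j$ gives a fixed field and oracle for which $\mathbb E\|\hat x-x^*\|^2\ge R^2/50$. The theorem follows because $h\le C(\theta,q)\log\kappa$. □

### 5.4. Summary

**Corollary 5.7.** *If $\mathcal N(\kappa,S)\le\kappa^{o(1)}(\kappa^b+S)$ uniformly in $S$, with $b\ge0$, then*

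$$b\ge\frac1{2-\sin\theta}>\frac1{2-2\theta/\pi}=\nu.$$

*Proof.* Take $S=\kappa^b$ in Theorem 5.6. Then $(1+br)/(2-q+r)\le b$, that is, $b\ge1/(2-q)$. Let $q\uparrow\sin\theta$. The strict inequality is Jordan's inequality $\sin\theta>2\theta/\pi$. □

**Corollary 5.8.** *Suppose a method satisfies (2) for every $t$ and every instance of Assumptions 1 and 2, with $1\le N\le\kappa$ and $\sigma,V>0$. Then, for $q,r$ as in (6) and some $C=C(\theta,q,a)$,*

$$V\ge\frac{\sigma^2}{\mu^2N}\left(\frac{\kappa}{N^{2-q}}\right)^{1/r}(\log\kappa)^{-C}.$$

*In particular, if $N\le\kappa^b$ for a fixed $b<1/(2-\sin\theta)$, then for large $\kappa$ the limit noise exceeds (3) by a positive power of $\kappa$.*

*Proof.* Take $R^2=200V$, so that $S=\sigma^2/(200\mu^2V)$. By (2), $\mathcal N(\kappa,S)\le\lceil N\log(200\kappa^a)\rceil$. Theorem 5.6 then gives $T_0\le C'N\log^3\kappa$. Substitute the definitions of $T_0$ and $S$, and solve for $V$. For the last claim, choose $q$ with $b(2-q)<1$. □

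For example, let $\theta=\pi/3$. Without noise, $O(\kappa^{3/4}\log\kappa)$ calls suffice. Now add noise with $S=\kappa^{3/4}$, so that the statistical cost is no larger. Theorem 5.6 with $q=4/5$ shows that $\Omega(\kappa^{0.78})$ calls are needed. Keeping the limit noise (3) requires $N=\Omega(\kappa^{0.88})$.

Nonlinearity is essential. For an affine field, estimate $G(x_0)$ by the mean $\bar g$ of $O(1+S)$ calls. The quotient $(g(x_0+\lambda v)-\bar g)/\lambda$ gives $Hv$ with arbitrarily small error for large $\lambda$. Applying Theorem 4.6 to $v\mapsto\bar g+Hv$ then takes $O(\kappa^\nu\log\kappa+S)$ calls in total.

## 6. Conclusion

The deterministic and statistical costs add for gradients, for general strongly monotone fields, and for affine fields in any sector. For nonlinear fields in a sector of any angle $0<\theta<\pi/2$, they do not: every method that accelerates to an exponent below $1/(2-\sin\theta)$ pays a power of $\kappa$ in limit noise.

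The exact trade-off remains open. The best exponent compatible with optimal noise lies in $[1/(2-\sin\theta),1]$. At $N\asymp\kappa^\nu$, the smallest excess noise factor lies between a positive power of $\kappa$ and $C\kappa^{2\nu-1}$. Our lower bound uses high dimension and noise whose law depends on the query, as Assumption 2 allows. We have not proved it for Gaussian noise.
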